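# A Sharp Stability Barrier for Explicit Acceleration of Edge-Enhancing Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit δ-stencil schemes for anisotropic diffusion are stable in the Euclidean norm and can be read as ResNets. We determine how far skip connections can accelerate them without losing this guarantee. We consider edge-enhancing diffusion on a unit grid, with any untruncated Gaussian presmoothing and any continuous diffusivity that decays from one to zero. Suppose that a scheme with fixed scalar coefficients evaluates the diffusion tensor $m$ times and applies the $j$-th stencil $s_j$ times. If it is stable for images of all sizes and contrasts, its diffusion time is at most $\frac12\sum_j s_j^2$. This is attained for stencil parameters $\alpha\in[\frac14,\frac12]$. For these parameters, the plain ResNet is therefore optimal among all such schemes that update the tensor in every layer. If the presmoothing scale is at least one pixel, exceeding its speed by a sufficiently large constant factor causes exponential worst-case growth under repetition. For truncated Gaussians, the bound for layerwise updates persists up to a factor of two if the output weights are nonnegative.

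## 1 Introduction

Edge-enhancing diffusion (EED) [12] smoothes along edges and inhibits smoothing across them. It is a standard model for denoising and inpainting. Schrader, Weickert, and Krause [11] discretise it with their δ-stencil, derive a time step size limit for Euclidean stability, and identify one explicit step with a ResNet block. The depth of the resulting network grows linearly with the diffusion time. As remedies, they point to super time stepping [13] and extrapolation [6]. For linear problems, both reach a diffusion time of order $s^2$ with $s$ stencil applications. In EED, however, the stencil depends on the evolving image. We ask how much of this acceleration remains compatible with stability.

**Our Contributions.** We fix one EED model with untruncated Gaussian presmoothing of scale $\sigma>0$ and a diffusivity that tends to zero. We admit all explicit schemes that combine stencil applications with fixed scalar coefficients. As in [11], stability is required for every input image.

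First, we prove the bound $T\le\frac12\sum_j s_j^2$ on the diffusion time, where $s_j$ counts the uses of the $j$-th tensor field. It is exact for $\alpha\in[\frac14,\frac12]$ and within a factor of two for the remaining stencils. Thus, superlinear diffusion times are possible only by reusing tensors.

Second, we show that weaker stability requirements do not remove the barrier. A bounded amplification changes it only by a constant factor. For $\sigma\ge1$, cycles of $s$ layers with tensor updates and $T\ge\theta_\sigma s$ have exponentially growing amplification, where $\theta_\sigma\to1$ as $\sigma\to\infty$. This covers fast semi-iterative (FSI) schemes with sufficiently long cycles. For $\sigma\ge1$, Du Fort–Frankel schemes also lose their unconditional stability.

Third, we treat truncated kernels. For layerwise updates with nonnegative output weights we obtain $T\le s$. We also give a signal with three 8-bit pixels on which FSI increases the norm.

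**Related Work.** For one frozen matrix, the quadratic bound is a classical consequence of Markov's inequality [9]. Fast explicit diffusion (FED) [13] attains its order. FSI [6] additionally permits updates of the nonlinearity within a cycle. Alt et al. [1] translate FSI and Du Fort–Frankel schemes into skip connections. They give a stability result for the latter in a model without presmoothing.

The closest barrier is due to Dahlquist and Jeltsch [5]: Euler's method is optimal among explicit Runge–Kutta methods that are contractive for an entire class of dissipative problems. Sanz-Serna and Zygalakis [10] study this theory for convex gradient systems. Necessity proofs in this area isolate individual stages [3], after separating stages that might coincide [7]. We borrow both ideas. However, those proofs design the differential equation to defeat the scheme. Here the equation is prescribed, and only the input image can be chosen. Moreover, our bound covers arbitrary mixtures of frozen and updated tensors.

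**Organisation of the Paper.** Section 2 specifies the model and the schemes. Section 3 proves the barrier. Section 4 treats growth rates and other presmoothing kernels, and Section 5 concludes.

## 2 Explicit Schemes for EED with the δ-Stencil

We use grid size $h=1$. For general $h$, all times are multiplied by $h^2$ and $\sigma$ is measured in pixels. All norms of images are Euclidean.

**The Model.** EED evolves an image by $\partial_tu=\operatorname{div}(D\nabla u)$. The tensor $D=\begin{pmatrix}a&b\\ b&c\end{pmatrix}$ has eigenvalue $g(|\nabla u_\sigma|^2)$ in the direction $\nabla u_\sigma$ and eigenvalue $1$ in the orthogonal direction. We assume only that
$$g:[0,\infty)\to(0,1]\ \text{ is continuous},\qquad g(0)=1,\qquad \lim_{y\to\infty}g(y)=0 .$$
Unless stated otherwise, $u_\sigma$ arises by convolution in both axes with the sampled Gaussian $G_l\propto e^{-l^2/(2\sigma^2)}$, $l\in\mathbb Z$, where $\sigma>0$ and $\sum_lG_l=1$. Reflecting boundaries are realised by mirroring the image to a periodic one.

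**The δ-Stencil.** For a $2\times2$ cell with values $u_{00},u_{10},u_{01},u_{11}$, let
$$\xi=\tfrac12(u_{10}+u_{11}-u_{00}-u_{01}),\quad \eta=\tfrac12(u_{01}+u_{11}-u_{00}-u_{10}),\quad \zeta=\tfrac12(u_{00}+u_{11}-u_{10}-u_{01}).$$
The pair $(\xi,\eta)$ is the discrete gradient. Given an image $z$, we compute $D$ in every cell from the gradient of $z_\sigma$. Summing the four 1-D diffusions of [11] gives the symmetric matrix $A(z)$ with
$$-u^\top A(z)\,u=\sum_{\text{cells}}\big(a\xi^2+2b\xi\eta+c\eta^2+(a+c-2\delta)\zeta^2\big). \tag{1}$$
As in [11], we use $\delta=\alpha(a+c)+\gamma(1-2\alpha)|b|$ with $\alpha\in[0,\frac12]$ and $|\gamma|\le1$.

We need a standard cellwise estimate. Since the eigenvalues of $D$ lie in $[0,1]$, we have $a+c-2\delta=(1-2\alpha)(a+c-2\gamma|b|)\in[0,2-4\alpha]$. The functionals $\xi,\eta,\zeta$ are orthonormal, and each pixel belongs to four cells. Hence
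$$\operatorname{spec}A(z)\subset[-4,0]\ \text{ for }\alpha\ge\tfrac14,\qquad \operatorname{spec}A(z)\subset[-8,0]\ \text{ for }\alpha\ge0. \tag{2}$$

**Reduction to 1-D.** All our counterexamples are constant in the vertical direction. We identify them with signals $u\in\mathbb R^n$. Edge $e\in\{1,\dots,n-1\}$ joins the pixels $e$ and $e+1$. From now on, $\nabla$ is the difference matrix with rows $q_e^\top$, so $(\nabla u)_e=q_e^\top u=u_{e+1}-u_e$. Let $G$ be the symmetric smoothing matrix. In (1) we have $b=\eta=\zeta=0$. Thus $\delta$ drops out, and
$$A(z)=-\sum_e g\big((\nabla Gz)_e^2\big)\,q_eq_e^\top . \tag{3}$$
This is also the usual discretisation of the regularised Perona–Malik model [4].

Mirroring gives $\nabla G=K\nabla$ with
$$K_{e,e'}=\sum_{l\in\mathbb Z}\big(G_{e-e'+2ln}-G_{e+e'+2ln}\big).$$
Up to a positive factor, these are samples of the Dirichlet heat kernel of $(0,n)$. By the Karlin–McGregor formula [8], an $r\times r$ minor of this kernel is a value of the Dirichlet heat kernel of the connected domain $\{0<y_1<\dots<y_r<n\}$. It is therefore positive, and we obtain:
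$$\text{Every square submatrix of }K\text{ is invertible.} \tag{4}$$

**Explicit Schemes.** We admit algorithms that form linear combinations, evaluate $A$ at intermediate images, and multiply by previously evaluated matrices. Formally, a *scheme* consists of real polynomials $P_j(X_1,\dots,X_{j-1})$, $j=1,\dots,m$, and $R(X_1,\dots,X_m)$ in noncommuting variables, all with constant term $1$. They do not depend on the image or its size. For an input $f$, the scheme computes
$$A_j=A\big(P_j(A_1,\dots,A_{j-1})f\big),\qquad \Psi(f)=R(A_1,\dots,A_m)f .$$
Repeated evaluations of the same expression count as one, so the $P_j$ are pairwise distinct.

Let $s_j$ be the number of matrix–vector products with $A_j$. Then the polynomial $r_j(X_j)=R(0,\dots,X_j,\dots,0)$ has degree at most $s_j$. The *diffusion time* is
$$T=\sum_jt_j,\qquad t_j=r_j'(0).$$
Indeed, replacing $A$ by $\varepsilon A$ gives $\Psi(f)=f+\varepsilon TA(f)f+o(\varepsilon)$. The *amplification* $\|\Psi\|$ is the supremum of $\|\Psi(f)\|/\|f\|$ over all nonzero images of all sizes. We call the scheme *stable* if $\|\Psi\|\le1$.

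A *layered scheme* updates the tensor for every product:
$$u^0=f,\qquad u^l=f+\sum_{k<l}\kappa_{lk}\,A(u^k)u^k\quad(l=1,\dots,s),\qquad \Psi(f)=u^s. \tag{5}$$
It is a network of $s$ diffusion blocks with arbitrary scalar skip connections. Its *output weights* are $t_k=\kappa_{sk}$. The plain ResNet of [11] has $\kappa_{lk}=\tau$.

## 3 A Stability Barrier for All Explicit Schemes

At high contrast, the diffusivity in (3) is almost zero unless the smoothed gradient almost vanishes. The unsmoothed gradient may still be large at such an edge. We use this to switch on prescribed edges in prescribed evaluations.

A *pattern* is a set $E$ of edges with labels $j(e)\in\{1,\dots,m\}$ and levels $x_e\in[0,1]$. It defines matrices $B=(B_1,\dots,B_m)$ and linear functionals by
$$B_j=-\sum_{e\in E,\ j(e)=j}x_e\,q_eq_e^\top,\qquad p_{e,j}(u)=\big(\nabla G\,P_j(B)\,u\big)_e .$$
The pairs $(e,j(e))$ with $e\in E$ are *active*, and all other pairs $(e,j)$ are *inactive*. A signal $u$ is *compatible* if
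$$\Lambda(u):=\big(p_{e,j(e)}(u)\big)_{e\in E}=0 .$$
A pattern is *rich* if two conditions hold:

- More than $|E|$ edges lie outside $E$.
- Every nonempty label sequence of length at most $\max_j\deg P_j$ occurs on consecutive edges of $E$ in at least three places.

On a long enough signal, any pattern becomes rich if we add a fixed string of edges with level $0$ that contains all these sequences three times. We call this string the *library*. It does not change $B$.

**Lemma 1 (Realisation of Patterns).** *Let $u$ be compatible with a rich pattern. Then there are signals $f_\nu$ and numbers $M_\nu\to\infty$ with $f_\nu/M_\nu\to u$ and $\Psi(f_\nu)/M_\nu\to R(B)u$.*

*Proof.* We first show that small changes of $x$ and $u$ preserve compatibility and make all inactive $p_{e,j}(u)$ nonzero.

Let $d=\nabla u$, and let $d_E$ be its restriction to $E$. Every $B_ku$ depends only on $x$ and $d_E$. Therefore
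$$p_{e,j}(u)=(Kd)_e+\varphi_{e,j}(x,d_E) \tag{6}$$
with polynomials $\varphi_{e,j}$. Choose edge sets $C_0\subset C$ outside $E$ with $|C_0|=|E|$ and $|C|=|E|+1$. By (4) and (6), $\Lambda$ is surjective. Moreover, compatibility determines $d_{C_0}$ as a polynomial function of $x$ and the other entries of $d$, which remain free. We claim that each inactive $p_{e,k}$ is a nonzero polynomial in these free parameters.

If $e\notin E$, we apply (4) to the rows $E\cup\{e\}$ and the columns $C$. This yields a compatible signal with $p_{e,k}=1$.

If $e\in E$ and $k\ne j(e)$, then compatible signals satisfy
$$p_{e,k}(u)=\big(\nabla G\,(P_k-P_{j(e)})(B)\,u\big)_e , \tag{7}$$
which depends only on $x$ and $d_E$. The polynomial $P_k-P_{j(e)}$ contains some word $X_{i_r}\cdots X_{i_1}$, $r\ge1$, with a coefficient $\mu\ne0$. Pick consecutive edges $e_1<\dots<e_r$ in $E$ with labels $i_1,\dots,i_r$, and let $d_E$ be the unit vector at $e_1$.

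The product $q_{e'}^\top q_{e''}$ equals $2$ for equal edges, $-1$ for neighbours, and $0$ otherwise. Hence (7) expands into a sum over walks in $E$ that start at $e_1$. Each walk carries the product of the levels that it visits. Only the walk $e_1,\dots,e_r$ produces the monomial $x_{e_1}\cdots x_{e_r}$. Its coefficient in (7) is therefore
$$-\mu\,H_{e,e_r},\qquad H=\nabla G\nabla^\top .$$
The matrix $H$ is symmetric, and its column $e$ is $K\nabla q_e$. The nonzero vector $\nabla q_e$ has at most three nonzero entries. By (4), this column has at most two zeros. Thus $H_{e,e_r}\ne0$ for one of the three occurrences of the label sequence. This proves the claim.

Finitely many nonzero polynomials are simultaneously nonzero on a dense set. By a diagonal argument, we may therefore assume that $0<x_e<1$ on $E$ and that all inactive $p_{e,j}(u)$ are nonzero. They stay bounded away from zero on a closed ball $U$ around $u$.

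Choose $y_e$ with $g(y_e^2)=x_e$. Consider a modified scheme in which the diffusivity of each active pair is replaced by the constant $x_e$. Apply it to $Mv$ with $v\in U$, and denote its matrices by $\tilde A_j$ and its intermediate images by $\tilde z_j=MP_j(\tilde A)v$.

We show by induction that $\tilde A_j\to B_j$ uniformly on $U$ as $M\to\infty$. If this holds for all earlier indices, then $(\nabla G\tilde z_j)_e/M\to p_{e,j}(v)$ uniformly. Hence all inactive diffusivities of evaluation $j$ tend to zero, as required. Consequently, the continuous maps
$$\Lambda_M(v)=M^{-1}\big((\nabla G\tilde z_{j(e)})_e-y_e\big)_{e\in E}$$
satisfy $\varepsilon_M:=\sup_U\|\Lambda_M-\Lambda\|\to0$.

Let $S$ be a linear right inverse of $\Lambda$. For large $M$, the map $w\mapsto w-\Lambda_M(u+Sw)$ sends the ball $\|w\|\le\varepsilon_M$ into itself. Brouwer's theorem gives a fixed point, and hence $v_M\to u$ with $\Lambda_M(v_M)=0$. For the input $Mv_M$, every active pair has smoothed gradient $y_e$, so its true diffusivity is $x_e$. The modified and the original scheme thus coincide on this input, and $\Psi(Mv_M)/M\to R(B)u$. ∎

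**Theorem 1 (Stability Barrier).** *For the EED model of Section 2, every stable scheme satisfies $t_j\le s_j^2/2$ for all $j$, and hence*
$$T\le\frac12\sum_{j=1}^m s_j^2 . \tag{8}$$
*For $\alpha\in[\frac14,\frac12]$ and any $s_1,\dots,s_m\ge1$, a stable scheme attains equality. For $\alpha\in[0,\frac14)$, a stable scheme attains half of the bound.*

*Proof.* Fix $j$ and a patch of $N$ consecutive pixels. Give its $N-1$ inner edges label $j$ and level $1$. Add a library and enough further pixels to obtain a rich pattern. Then $B_j$ is the Neumann Laplacian of the patch, and all other $B_k$ vanish. Thus $R(B)=r_j(B_j)$, which is the identity outside the patch.

Let $v$ be a unit eigenvector of this Laplacian with eigenvalue $\lambda=-4\sin^2\frac{\pi i}{2N}$, where $0\le i<N$. By (4) and (6), we can extend $v$ to a compatible signal $u$ by choosing the differences outside $E$. Stability and Lemma 1 imply
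$$0\ \ge\ \|R(B)u\|^2-\|u\|^2=r_j(\lambda)^2-1 .$$
As $N$ varies, these eigenvalues are dense in $[-4,0]$. Hence $|r_j|\le1$ there.

Markov's inequality [9] states that a polynomial $r$ of degree at most $s$ obeys $\max|r'|\le\frac{2s^2}{\ell}\max|r|$ on an interval of length $\ell$. This gives $t_j\le s_j^2/2$.

For the converse, let $\mathcal T_s$ be the Chebyshev polynomial of degree $s$, and iterate
$$u^j=\mathcal T_{s_j}\big(I+\tfrac12A(u^{j-1})\big)\,u^{j-1}.$$
By (2), this is stable for $\alpha\ge\frac14$. Since $\mathcal T_s'(1)=s^2$, it has $t_j=s_j^2/2$. For $\alpha<\frac14$, replace $\frac12A$ by $\frac14A$. ∎

Merging duplicate layers in (5) preserves $T$ and does not increase $s$. Thus we obtain:

**Corollary 1 (Optimality of the Plain ResNet).** *Every stable layered scheme with $s$ layers has $T\le s/2$. For $\alpha\in[\frac14,\frac12]$, the plain ResNet with $\tau=\frac12$ attains this value.*

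The two accelerations mentioned in [11] behave very differently:

1. A **FED cycle** [13] uses one frozen tensor field $s$ times and reaches $T=\tau s(s+1)/3$. For $\tau=\frac12$, this is within a factor of three of (8).

2. An **FSI cycle** with tensor updates [1, 6] starts with $u^{-1}=u^0$ and iterates
$$u^{k+1}=\tfrac{4k+2}{2k+3}\big(u^k+\tau A(u^k)u^k\big)+\tfrac{1-2k}{2k+3}\,u^{k-1}.$$
The second difference of $(2k+1)u^k$ equals $2\tau(2k+1)A(u^k)u^k$. Hence this is a layered scheme with
$$\kappa_{lk}=2\tau\,\frac{(2k+1)(l-k)}{2l+1}. \tag{9}$$
It has the same diffusion time as FED. However, stability now forces $\tau\le\frac{3}{2(s+1)}$, which removes the quadratic gain.

## 4 Skip Connections beyond the Barrier

One might accept a moderate increase of the norm in exchange for speed. To bound the amplification from below, we need counterexamples in which the library contributes almost nothing to the norm.

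**Patterns on the Infinite Line.** The definitions of $B$, $p_{e,j}$, and compatibility also make sense on $\ell^2(\mathbb Z)$ for finite $E$. There the components of $\Lambda$ are linearly independent. Indeed, each is represented by $Gq_e$ plus a finitely supported vector. A vanishing combination would make $G\sum_e\mu_eq_e$ finitely supported. But the Gaussian smoothing of a nonzero finitely supported signal has infinite support, since its outermost entry dominates far away. Hence all $\mu_e$ vanish.

**Lemma 2 (Transfer to Finite Signals).** *If $w\in\ell^2(\mathbb Z)\setminus\{0\}$ is compatible with a finite pattern, then $\|\Psi\|\ge\|R(B)w\|/\|w\|$.*

*Proof.* For large $L$, use the pixels $-3L,\dots,3L$ and add a library that starts at position $L$. The enlarged pattern is rich. Let $\Lambda^L$ be its compatibility map, and let $w_L$ be $w$ with all entries outside $[-L/2,L/2]$ set to zero. The signals $P_j(B)w_L$ are supported in this interval and converge to $P_j(B)w$. The decay of the Gaussian gives $\Lambda^L(w_L)\to0$.

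By linear independence, there are finitely supported vectors dual to the components of $\Lambda$. Likewise, there are finitely supported vectors dual to the functionals $v\mapsto(\nabla Gv)_e$ of the library edges. We translate the latter vectors together with the library. For large $L$, all $B_j$ annihilate them. The matrix of $\Lambda^L$ on the two families then tends to the identity, since all cross terms and boundary reflections are Gaussian tails.

Thus a correction whose norm tends to zero makes $w_L$ compatible. We apply Lemma 1 and let $L\to\infty$. ∎

**A Growing Wave.** Let $\Gamma_l=q_0^\top Gq_l=2G_l-G_{l-1}-G_{l+1}$. Summation by parts gives
$$F(y):=\sum_{l\ge1}\Gamma_l\,y^l=G_1-yG_0-(1-y)^2\sum_{l\ge1}G_l\,y^{l-1}.$$
We have $F(0)=0$ and $F(1)<0$. With $\varrho=e^{-1/(2\sigma^2)}$, the derivative
$$F'(0)=G_0(1-\varrho)(\varrho^3+\varrho^2+\varrho-1)$$
is positive for $\sigma\ge1$. In this case $F$ has a largest zero in $(0,1)$. We denote it by $1/\theta_\sigma$.

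Numerically, $\theta_1\approx4.8$ and $\theta_2\approx1.2$. For $\sigma\ge3$, we have
$$F(1-\sigma^{-2})/G_0\ \ge\ \tfrac12\sigma^{-2}-\sqrt{\pi/2}\;\sigma^{-3}\ >\ 0,$$
and therefore $1<\theta_\sigma\le\sigma^2/(\sigma^2-1)$.

Write $\theta=\theta_\sigma$ and $w^i=\sum_{k\le i}\theta^kq_k\in\ell^2(\mathbb Z)$. Then $q_i^\top w^{i-1}=-\theta^{i-1}$, and
$$(\nabla Gw^{i-1})_i=\theta^iF(1/\theta)=0,\qquad (I-\theta\,q_iq_i^\top)\,w^{i-1}=w^i,\qquad\|w^i\|=\theta^i\|w^0\|. \tag{10}$$
Thus the smoothed gradient vanishes at the front of the wave. Switching on this edge advances the wave by one pixel and multiplies it by $\theta$.

**Theorem 2 (Growth beyond the Barrier).** *Consider the EED model of Section 2.*

*(a) For every $\sigma>0$ there is a constant $c_\sigma$ such that all schemes satisfy $T\le c_\sigma\|\Psi\|\sum_js_j^2$.*

*(b) Let $\sigma\ge1$. If a layered scheme with $s$ layers has $T\ge\theta_\sigma s$, then its $N$-fold repetition satisfies $\|\Psi^N\|\ge\theta_\sigma^N$ for all $N\ge1$.*

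*(c) Let $\sigma\ge1$, $\tau\ge\theta_\sigma$, and $|\omega|<1$. For the iteration*
$$u^{k+1}=u^k+\omega(u^k-u^{k-1})+(1-\omega)\,\tau A(u^k)u^k,\qquad u^{-1}=u^0=f,$$
*the supremum of $\|u^k\|/\|f\|$ over all $k$ and all nonzero images $f$ is infinite.*

*Proof.* (a) Since $Gq_0$ is not a multiple of $q_0$, there is a $w\in\ell^2(\mathbb Z)$ with $q_0^\top w=1$ and $q_0^\top Gw=0$. Give edge $0$ label $j$ and any level $x\in[0,1]$. Then $P_j(B)=I$, so $w$ is compatible. Moreover, $q_0^\top R(B)w=r_j(-2x)$. Lemma 2 yields $|r_j|\le\sqrt2\,\|w\|\,\|\Psi\|$ on $[-2,0]$. Markov's inequality gives the claim with $c_\sigma=\sqrt2\,\|w\|$.

(b) Merge duplicate layers and delete final layers with zero output weight. This preserves $\Psi$ and the hypothesis. Now $R$ involves the last variable of the cycle.

The polynomials that define the evaluations of $\Psi^N$ are then distinct. Within one cycle, this follows by setting all variables of earlier cycles to zero. Across cycles, those of cycle $i$ involve the last variable of cycle $i-1$, whereas earlier ones do not.

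Some layer $j$ has $t_j\ge\theta$. For $i=1,\dots,N$, label edge $i$ with layer $j$ of cycle $i$, and give it level $\theta/t_j$. With the matrices $B$, the input of cycle $i$ reaches layer $j$ unchanged, and the cycle acts as $I-\theta q_iq_i^\top$. By (10), $w^0$ is compatible and is mapped to $w^N$. Lemma 2 gives the claim.

(c) The iteration has the form (5) with $\kappa_{lk}=\tau(1-\omega^{l-k})$. Its layers are distinct, because $\kappa_{l,l-1}\ne0$. Fix $N$ and perform $(N+1)L$ steps. For $i=1,\dots,N$, label edge $i$ with step $iL$ and give it level $\theta/\tau$.

As $L\to\infty$, all weights that link these steps to each other and to the output tend to $\tau$. Hence $\Lambda$ and $R(B)$ converge in operator norm to those of part (b). The limit of $\Lambda$ is surjective and annihilates $w^0$. Thus there are compatible signals that converge to $w^0$. By Lemma 2, the supremum is at least $\theta^N$, and $N$ is arbitrary. ∎

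For $\sigma\ge3$ and $\tau=\frac12$, part (b) applies to all FSI cycles with $s\ge6$. Part (c) contains the Du Fort–Frankel schemes of [1]: A stabilisation weight $\beta>0$ corresponds to $\omega=(2\tau\beta-1)/(2\tau\beta+1)$.

**Truncated Kernels.** Property (4) relies on the infinite support of the Gaussian. For nonnegative output weights, as in (9), we can avoid it at the cost of a factor of two.

**Theorem 3 (Barrier for Truncated Kernels).** *Replace the Gaussian by a symmetric, finitely supported kernel with sum one and $G_0>G_1>0$. Then every stable layered scheme with nonnegative output weights satisfies $t_j\le1$ for all $j$, and hence $T\le s$.*

*Proof.* Let $n$ be large and even, and let $e=n/2$. Choose $v$ with $(\nabla v)_{e'}=\sin(2\pi e'/n)$. Then $\nabla v$ is an eigenvector of $K$ with eigenvalue $\sum_lG_l\cos(2\pi l/n)\neq0$. Hence $\nabla v$ and $\nabla Gv$ vanish at edge $e$ and nowhere else. Since $G_1\ne0$, there are signals $w,w'$ with
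$$(\nabla w)_e=(\nabla Gw')_e=1,\qquad(\nabla Gw)_e=(\nabla w')_e=0 .$$

We use the input $f=M(w+\rho w'+Lv)$. Let $g_k$ be the resulting diffusivity at edge $e$ in layer $k$, and define recursively
$$y_l=-\sum_{k<l}\kappa_{lk}\,g_k\,(1+2y_k).$$
As $g_k\in[0,1]$, we have $|y_l|\le Y$ with a constant $Y$ that depends only on the scheme. Let $\Gamma_0=2(G_0-G_1)>0$, and fix $\rho_0>\Gamma_0Y$. Then fix $L$ so large that $\nabla G(w+\rho w'+Lv+yq_e)$ has no zero outside $e$ for $|\rho|\le\rho_0$ and $|y|\le Y$.

As $M\to\infty$, induction over the layers shows that all other diffusivities tend to zero and that, uniformly in $\rho$,
$$u^l=f+My_lq_e+o(M),\qquad(\nabla Gu^l)_e=M(\rho+\Gamma_0y_l)+o(M).$$
By the intermediate value theorem, some $\rho=\rho_M$ gives $(\nabla Gu^j)_e=0$ and thus $g_j=1$. We pass to a subsequence along which $\rho_M$ and all $g_k,y_k$ converge, and keep the notation for the limits.

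Every layer with $g_k>0$ satisfies $\rho+\Gamma_0y_k=0$. The first such layer has $y_k=0$, so all of them do. Therefore $y_s=-\sum_kt_kg_k\le-t_j$. On the other hand,
$$\|u^s\|^2-\|f\|^2=2M^2y_s(1+y_s)+o(M^2).$$
Stability forces $y_s\ge-1$, so $t_j\le1$. ∎

**An Example with Three Pixels.** Take the kernel $\frac14(1,2,1)$, the diffusivity $g(p^2)=1/(1+p^2)$, and $f=(120,0,228)$. We apply one FSI cycle with $\tau=\frac12$ and $s=10$. Since the mean is preserved, the two smoothed gradients are $\frac34(116-u_1)$ and $\frac34(u_3-116)$.

The flux $g\cdot(\nabla u)_e$ on the first edge is $-12$ in layer $0$. This gives $u^1_1=116$ exactly. In layer $1$, the diffusivity of this edge therefore jumps to $1$, and its flux is $-112$ up to an error below $0.1$.

All other fluxes have modulus below $0.1$. For the second edge in layers $0$ and $1$, this is immediate. For $2\le l\le10$, it follows by induction. By (9) and $\sum_k\kappa_{lk}\le55/3$, we have
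$$\Big|u_1^l-120+\frac{12l+336(l-1)}{2l+1}\Big|<2,\qquad|u_3^l-228|<2 .$$
Thus both smoothed gradients exceed $49$, while both differences have modulus at most $186$.

The output is $(-29.7,\,149.7,\,228)$ up to an error of $4$ per pixel. Its squared norm exceeds $72000$, whereas $\|f\|^2=66384$.

**The Role of Presmoothing.** The barrier fails for $\sigma=0$. Take $\alpha=\frac12$ and the Charbonnier diffusivity $g(p^2)=(1+p^2)^{-1/2}$. By (1), $-A(u)u$ is the gradient of
$$\mathcal E(u)=\sum_{\text{cells}}\Big(\sqrt{1+\xi^2+\eta^2}-1\Big).$$
This energy is convex, has a $4$-Lipschitz gradient, and attains its minimum $0$ at $u=0$.

Starting from $x^0=z^0=f$, Nesterov's method reads
$$u^k=\frac{kx^k+2z^k}{k+2},\qquad x^{k+1}=u^k+\tfrac14A(u^k)u^k,\qquad z^{k+1}=z^k+\tfrac{k+1}8A(u^k)u^k .$$
It is known that $k(k+1)\,\mathcal E(x^k)+8\|z^k\|^2$ is nonincreasing [2]. Hence $f\mapsto z^s$ is a stable layered scheme with $T=s(s+1)/16$. By Corollary 1, every $\sigma>0$ reduces the optimal order from $s^2$ to $s$. This complements Welk's result [14] that presmoothing deprives EED of an energy functional.

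## 5 Conclusions

For EED with untruncated Gaussian presmoothing and $\alpha\in[\frac14,\frac12]$, the largest stable diffusion time of an explicit scheme with fixed scalar coefficients is exactly $\frac12\sum_js_j^2$. If the tensor is updated in every layer, no scalar skip connections improve on the ResNet of [11] with $\tau=\frac12$. For $\sigma\ge1$, repeating a cycle that is at least $2\theta_\sigma$ times as fast leads to exponential amplification.

These are worst-case statements. The images in our proofs may be large and of very high contrast, and in Theorem 2(b) they depend on the number of cycles. The results therefore do not contradict the good performance of FSI on typical data. They also do not cover implicit solves, image-dependent weights, or additional convolution and pooling layers. Stable networks that update the tensor in every layer and beat the barrier must use components outside our class, such as these.
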